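# Sharp Limits on the Smoothness of Densities in Stochastic Hybrid Systems with Closed Guards and Dimension-Varying Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how smooth a solution of the hybrid Fokker–Planck equation can be when resets change the dimension of the state. We consider isotropic diffusions in bounded smooth domains, with guards that are whole boundary components and Hölder continuous resets into the interior. If the resets entering a mode are $C^2$ and lower the dimension by $d\ge0$, the density in that mode has at most $1+d/2$ derivatives on the Hölder scale, at every positive time. If they raise the dimension by $k$, it has at most $1-k$. For any such domains and any smooth drifts, some smooth reset attains the bound. More generally, we find the exact ceiling for all dimensions, all Hölder indices of the reset, and all $L^r$ scales of smoothness. The ceiling is always finite, but rougher resets can produce smoother densities. For Hölder indices below one, it is attained in a two-mode system with rotationally symmetric flux. As a consequence, when a $C^2$ reset removes one dimension, piecewise polynomials of fixed degree on uniform grids cannot have order above $3/2$ in the maximum norm.

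## I. Introduction

In a stochastic hybrid system, a diffusion runs until it meets a guard and then restarts from a point chosen by a reset [1]. The law of the state obeys a Fokker–Planck equation in which the flux through the guard is reinjected elsewhere. The smoothness of its solution limits how accurately uncertainty can be represented on a grid.

Bect [2] derived a measure-valued form of this equation. He obtained interface conditions from it under the assumption that the density is piecewise smooth. Resets into the boundary are treated in [3], while ergodicity and semigroup properties of diffusions that jump into the interior are established in [4], [5]. K. C. and Lee [6] consider resets between modes of different dimensions and express the source as the pushforward of the guard flux. They associate dimension reduction with regular sources and dimension expansion with singular ones.

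These works do not determine how much regularity a change of dimension permits. In this paper, we answer that question for smooth guards without edges and resets into the interior (Assumption 1).

Suppose that a guard of dimension $m$ is reset into a mode of dimension $n$ by a map of Hölder index $\beta\in(0,\infty]$. Set
$$d=m+1-n,\qquad e=\frac{m}{\min(\beta,1)}.$$
Thus $d$ is the number of state dimensions lost, and $e$ bounds the dimension of the reset image. We show that the density has at most $S_r(\beta)$ derivatives in $L^r$, $1\le r\le\infty$, where
$$
S_r(\beta)=
\begin{cases}
2-(n-e)\left(1-\dfrac1r\right), & e<n,\\[2mm]
2+e-n+\dfrac1r, & e\ge n,\ \beta\le1,\\[2mm]
1+\dfrac{d}{\min(\beta,2)}+\dfrac1r, & e\ge n,\ \beta\ge1 .
\end{cases}
\tag{1}
$$
The bound holds at every positive time (Theorem 1). For $\beta\ge1$ it is attained with arbitrary domains and drifts (Theorem 2). For $\beta<1$ it is attained in a two-mode system with rotationally symmetric flux (Theorem 3).

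The main obstruction lies at the edge of the reset image. The source vanishes outside the image, yet a regular reset must deposit a definite amount of mass next to each edge point. A differentiable reset is critical at the preimages of such points, which concentrates the mass further.

The principle that a regular occupation measure requires an irregular path is due to Berman [7]; see [8], [9] for quantitative forms. Integrability of pushforwards under analytic maps is studied in [10]. To our knowledge, neither the ceiling (1) nor its sharpness has appeared before. Our constructions use Eliashberg's fold maps [11], [12]. They also use Stong's idea of filling space with a product of planar fractal curves [13], on which the recent solutions of Arnold's problem draw [14], [15].

In summary, the paper replaces the distinction between regular and singular sources by an exact exponent and derives a lower bound on approximation error. A closed-form version of the merging particle model of [6] illustrates the result.

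## II. Stochastic Hybrid Systems and Their Densities

### A. Model

There are finitely many modes $q$, with domains $\mathsf X_q\subset\mathbb R^{n_q}$ and hybrid state space $\mathsf H=\bigsqcup_q\mathsf X_q$. In mode $q$,
$$dx=X_q(x)\,dt+\sigma_q\,dW_q,\qquad\sigma_q>0.$$
On reaching the guard $\mathsf G_q\subset\partial\mathsf X_q$, the state is reset by $\Phi:\mathsf G=\bigsqcup_q\mathsf G_q\to\mathsf H$. The rest of the boundary is normally reflecting.

**Assumption 1.** Each $\mathsf X_q$ is bounded, open and connected with $C^\infty$ boundary, and $X_q$ is smooth on its closure. Each $\mathsf G_q$ is a union of components of $\partial\mathsf X_q$, and $\Phi$ is continuous. The initial law $p_0$ is a probability measure on $\mathsf H$ under which every mode is visited with positive probability.

The last condition loses nothing, since the other modes can be deleted.

Fix a mode $q$ whose incoming guard $M=\Phi^{-1}(\mathsf X_q)$ is nonempty. Then $M$ is a finite union of closed manifolds. Let $m$ be the largest of their dimensions and let $n=n_q$. The *Hölder index* of a map is the supremum of the $b$ for which it is of class $C^b$.

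### B. Smoothness Indices

For an open set in $\mathbb R^n$, let $B^s_r$ denote the local Besov space $B^s_{r,\infty,\mathrm{loc}}$, and define
$$s_r(u)=\sup\{s:u\in B^s_r\}.$$
Thus $s_\infty$ measures interior Hölder smoothness, and $s_2$ measures interior Sobolev smoothness. Write $\psi_\delta=\delta^{-n}\psi(\cdot/\delta)$. We use three standard facts; see [16].

- **(B1)** The spaces decrease as $s$ increases and are preserved by smooth multipliers and diffeomorphisms. A derivative maps $B^s_r$ into $B^{s-1}_r$. If $s>0$, then $B^s_r\subset L^r_{\rm loc}$.
- **(B2)** If $P$ is elliptic of order $k$ with smooth coefficients and $Pu\in B^s_r$, then $u\in B^{s+k}_r$.
- **(B3)** Let $k\ge0$ be an integer with $2k>s$. Then $u\in B^s_r$ if and only if $\|(\Delta^k\psi)_\delta*u\|_{L^r(V)}=O(\delta^s)$ as $\delta\to0$, for all $\psi\in C_c^\infty(\mathbb R^n)$ and all compact subsets $V$.

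By (B3) with $k=0$, finite measures belong to $B^{-n}_r$. Dominating $|\psi|$ by a test function also shows that, for measures $\mu\ge0$ and $\nu$,
$$s<0,\quad\mu\in B^s_r,\quad|\nu|\le C\mu\quad\Longrightarrow\quad\nu\in B^s_r.\tag{2}$$

Below, $B(y,\delta)$ is a closed ball, and $A\asymp A'$ means that $A/A'$ lies between two positive constants.

### C. Hybrid Fokker–Planck Equation

Let $Lu=\frac{\sigma_q^2}{2}\Delta u-\nabla\cdot(uX_q)$. We need the equation of [2], [6] together with regularity in time.

**Lemma 1.** *Under Assumption 1, the state has a density $p(t)$ for $t>0$, and $t\mapsto p(t)$ is $C^\infty$ into $L^1$. The outgoing flux $j(t,\xi)$ is smooth and strictly positive on $(0,\infty)\times\mathsf G$. In the sense of distributions on $\mathsf X_q$,*
$$\partial_tp=Lp+\eta,\qquad\eta(t)=\Phi_*\big(j(t,\cdot)\,dS|_M\big).\tag{3}$$

*Proof.* Let $T_t$ be the forward semigroup of the diffusions killed on $\mathsf G$. Let $h(t,x,\xi)$ be the joint density of the killing time and place when starting from $x$.

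By classical parabolic theory [17], $h$ and the kernel of $T_t$ are smooth up to the boundary for $t>0$. By Hopf's lemma, $h>0$ for interior $x$ and $\xi$ on the guard of the same mode. For $x$ in a compact subset of $\mathsf H$, $h$ and all its $(t,\xi)$-derivatives tend to zero uniformly as $t\to0$.

Since $\Phi(\mathsf G)$ is compact in $\mathsf H$, each time between resets exceeds a fixed positive constant with conditional probability at least $1/2$. Hence the mean counting measure $R(du,dy)$ of reset times and landing points is finite on bounded time intervals. By the strong Markov property, the mean counting measure of guard hits has density
$$j(t,\xi)=\int h(t,x,\xi)\,p_0(dx)+\int_{u<t}h(t-u,y,\xi)\,R(du,dy),\tag{4}$$
and $R=du\,\Phi_*(j(u,\cdot)\,dS)$.

The properties of $h$ make (4) smooth for $t>0$. It is positive on the guard of each mode that has initial mass. Positivity for all $t>0$ passes from a guard component to the guard of the mode that it feeds, so $j>0$ everywhere.

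Finally, with $\eta$ now denoting the sources in all modes, for $0<t_1<t$ we have
$$p(t)=T_{t-t_1}p(t_1)+\int_0^{t-t_1}T_u\,\eta(t-u)\,du.$$
Here $\eta$ is smooth in total variation, and $T_u$ is a contraction from measures to $L^1$ for $u>0$. This gives the time regularity and (3). ∎

For fixed $t>0$, we use the following notation on $\mathsf X_q$:
$$K=\Phi(M),\quad\mu=\Phi_*(dS|_M),\quad u_i=\partial_t^ip(t),\quad\eta_i=\partial_t^i\eta(t).$$
Lemma 1 gives, for some $c>0$,
$$u_i\in L^1,\quad u_{i+1}=Lu_i+\eta_i,\quad|\eta_i|\le C_i\mu,\quad\eta_0\ge c\mu.\tag{5}$$

## III. Smoothness Ceiling under Dimension Change

In this section, we prove the bound (1) and derive its consequence for approximation on grids.

### A. The Ceiling

**Theorem 1.** *Suppose that Assumption 1 holds and that $\Phi|_M$ has Hölder index at least $\beta>0$. Then, for every $t>0$ and $1\le r\le\infty$,*
$$s_r\big(p(t,\cdot,q)\big)\le S_r(\beta),\qquad s_r\big(\eta(t)\big)\le S_r(\beta)-2.$$

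*Proof.* The function $S_r$ is left-continuous and is constant on $[2,\infty]$. It therefore suffices to prove the bounds with $S=S_r(b)$, for $b<\beta$ and $b\in(0,2)\setminus\{1\}$. Then $\Phi|_M\in C^b$, and we take $e=m/\min(b,1)$.

Suppose that $u_0\in B^s_r$ or $\eta_0\in B^{s-2}_r$ for some $s>S$. By decreasing $s$, we may assume that $s\ne2$.

*Step 1: Removing the time derivative.* Choose an integer $k\ge1$ with $2k+2\ge s+n$. We claim that there are bounded functions $f_\alpha$ such that
$$w:=\Delta^k\eta_0+\sum_{|\alpha|<2k}\partial^\alpha(f_\alpha\mu)\in B_r^{s-2-2k}.\tag{6}$$
If $\eta_0\in B^{s-2}_r$, take $f_\alpha=0$. Otherwise $u_0\in B^s_r$, and iterating (5) gives
$$\sum_{i=0}^kL^{k-i}\eta_i=u_{k+1}-L^{k+1}u_0.$$
The right side belongs to $B_r^{s-2-2k}$, because $u_{k+1}\in B_r^{-n}$. On the left, write every operator with its derivatives outside its coefficients and use $|\eta_i|\le C_i\mu$. Division by $(\sigma_q^2/2)^k$ gives (6).

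*Step 2: The reset image cannot be small.* Suppose that $\mu\in B^\tau_r$ with $\tau<0$. By (2), (6) and (B2), $\eta_0\in B_r^{\tau'}$ with $\tau'=\min(s-2,\tau+1)$. If $\tau'<0$, then (2) and (5) give $\mu\in B_r^{\tau'}$. Starting at $\tau=-n-\frac12$, we obtain after finitely many steps
$$\eta_0\in B_r^{\min(s-2,\,1/2)}.$$

If $s>2$, then $\eta_0$ is a nonzero function supported on $K$. Hence $K$ has Lebesgue measure $|K|>0$.

If $s<2$, let $K_\delta=\{y:\operatorname{dist}(y,K)\le\delta\}$, and take $\psi\ge0$ of integral one supported in the unit ball. Hölder's inequality and (B3) give
$$0<\eta_0(K)=\int_{K_\delta}\psi_\delta*\eta_0\le C|K_\delta|^{1-1/r}\delta^{s-2}.\tag{7}$$

The set $K$ is covered by $O(\delta^{-e})$ balls of radius $\delta$, so $|K_\delta|\le C\delta^{n-e}$. If $e<n$, then $|K|=0$ and therefore $s<2$. Now (7) yields $s\le2-(n-e)(1-1/r)=S$, a contradiction.

From now on $e\ge n$. Put $D=e$ if $b<1$, and $D=n-1+d/b$ if $b>1$. Then
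$$s>S=2+D-n+\frac1r\ge1+\frac1r.$$

*Step 3: The exterior shell is large.* Let $U_\delta=K_{2\delta}\setminus K_\delta$. We claim that
$$|U_\delta|\ge c\delta\quad\text{along a sequence }\delta\to0.\tag{8}$$
If $|K|>0$, the lines parallel to the last coordinate axis that meet $K$ form a set of positive measure. Each meets $U_\delta$ in length at least $\delta$, since the distance to $K$ is 1-Lipschitz. Thus (8) follows from Fubini's theorem.

If $|K|=0$, then $1+1/r<s<2$, and (7) implies $|K_\delta|/\delta\to\infty$. Since $|K_\delta|=\sum_{i\ge1}|U_{2^{-i}\delta}|$, the bound $|U_\delta|=O(\delta)$ is impossible. This proves (8).

*Step 4: Mass lies next to the shell.* We claim that, for small $\delta$,
$$\mu\big(B(y,3\delta)\big)\ge c\delta^D,\qquad y\in U_\delta.\tag{9}$$
Let $y_0=\Phi(\xi_0)$ be a point of $K$ nearest to $y$, and let $m'\le m$ be the dimension of $M$ at $\xi_0$. It suffices to bound $\mu(B(y_0,\delta))$ from below. We use a fixed finite atlas, so that all constants are uniform.

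If $b<1$, a ball of radius $c\delta^{1/b}$ about $\xi_0$ is mapped into $B(y_0,\delta)$, which gives (9). If $b>1$ and $m'<n$, a ball of radius $c\delta$ suffices.

Let $b>1$ and $m'\ge n$. The point $\xi_0$ minimizes $|\Phi-y|^2$ on a manifold without boundary, so
$$\Phi'(\xi_0)^{\mathsf T}(y-y_0)=0.$$
As $y\ne y_0$, the kernel of $\Phi'(\xi_0)$ has dimension at least $m'-n+1$. Consider a coordinate box centered at $\xi_0$, with side $c\delta^{1/b}$ in $m'-n+1$ orthonormal kernel directions and side $c\delta$ in the $n-1$ orthogonal directions. On this box,
$$|\Phi(\xi)-y_0|\le|\Phi'(\xi_0)(\xi-\xi_0)|+C|\xi-\xi_0|^b\le\delta$$
when $c$ is small. The volume of the box is at least a constant times $\delta^D$, proving (9).

*Step 5: Testing from outside the image.* For $R\ge3$, let $\chi\ge0$ be smooth and radial, equal to one on $B(0,R)$, and supported in $B(0,2R)$. Solve the radial ordinary differential equation $\Delta^k\psi=\chi$ on $\mathbb R^n\setminus\{0\}$ inward, with $\psi=0$ for $|x|\ge2R$. Cut the solution off near the origin, leaving it unchanged for $|x|\ge1/2$. Then $\psi\in C_c^\infty$, and $\Delta^k\psi=\chi$ for $|x|\ge1$.

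If $y\in U_\delta$, the ball $B(y,\delta)$ misses $K$. Hence
$$(\Delta^k\psi)_\delta*\eta_0(y)\ge c\delta^{-n}\mu\big(B(y,R\delta)\big).$$
Convolving (6) with $\delta^{2k}\psi_\delta$ therefore gives
$$c\delta^{-n}\mu\big(B(y,R\delta)\big)\le\delta^{2k}|\psi_\delta*w(y)|+C_R\delta^{1-n}\mu\big(B(y,2R\delta)\big).$$
Let $A_R=\|\delta^{-n}\mu(B(\cdot,R\delta))\|_{L^r(U_\delta)}$. Since $s-2-2k<0$, (B3) yields
$$A_R\le C_R\big(\delta^{s-2}+\delta A_{2R}\big)$$
for small $\delta$. Also $A_R\le C\delta^{-n}$. A fixed finite number of iterations gives $A_3=O(\delta^{s-2})$.

On the other hand, (8) and (9) give $A_3\ge c\delta^{D-n+1/r}=c\delta^{S-2}$ along a sequence tending to zero. This contradicts $s>S$. ∎

The proof treats all incoming guards together. Sources from different modes therefore cannot be combined to exceed the ceiling.

### B. Lower Bound for Uniform Grids

Translate $\mathsf X_q$ into a cube $[1,R]^n$. For real $h>0$, let $V_h$ consist of the functions that are polynomials of degree at most $k_0$ on each cell of the grid $h\mathbb Z^n$. No continuity between cells is required.

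**Corollary 1.** *Under the hypotheses of Theorem 1, for every $t>0$, every $k_0$, and every $s>S_r(\beta)$,*
$$\limsup_{h\to0}\,h^{-s}\inf_{v\in V_h}\|p(t)-v\|_{L^r(\mathsf X_q)}=\infty.$$

*Proof.* Suppose that some $v_h\in V_h$ have error $O(h^s)$. Fix $\psi\in C_c^\infty$ and $2k>\max(s,k_0)$. Put $\kappa=1/(2nR)$, and define $h_0,\dots,h_n$ by $1/h_i=c/\delta+i\kappa$.

For a coordinate $y_l\in[1,R]$, the $n+1$ numbers $y_l/h_i$ are $\kappa$-separated modulo one. At most one is at distance less than $\kappa/2$ from an integer. As $y$ has only $n$ coordinates, there is an $i$ for which $B(y,\kappa h_i/2)$ lies in a single closed cell.

For small $c$ and $\delta$, this ball contains the support of $\psi_\delta(y-\cdot)$. The kernel $\Delta^k\psi$ annihilates polynomials of degree at most $k_0$. Hence, on compact subsets of $\mathsf X_q$,
$$|(\Delta^k\psi)_\delta*p(t)|\le\sum_{i=0}^n|(\Delta^k\psi)_\delta*(p(t)-v_{h_i})|.$$
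Young's inequality and (B3) give $p(t)\in B^s_r$, contrary to Theorem 1. ∎

The corollary applies to the reconstructed density of any scheme that uses these spaces. It does not restrict adaptive meshes, specially aligned sequences of grids, or the accuracy of cell averages.

### C. Special Cases

*(i) Dimension reduction.* For a $C^2$ reset with $d\ge1$, the ceiling is $1+d/2+1/r$. If $d=1$, the source is not in $L^r$ for any $r>2$, and the order in Corollary 1 is at most $3/2$ in the maximum norm.

*(ii) Equal dimensions.* For a Lipschitz reset with $d=0$, the ceiling is $1+1/r$. This matches the jump of the gradient across the reset image described in [2].

*(iii) Dimension expansion.* For a Lipschitz reset with $d<0$, we have $S_\infty=1+d$. If $d\le-2$, the density is unbounded at every positive time.

*(iv) Rough resets.* No Hölder continuous reset produces a $C^\infty$ density in its target mode. However, if $m\ge1$, the ceiling tends to infinity as $\beta\to0$.

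## IV. Resets Attaining the Ceiling

In this section, we show that none of the values in (1) can be lowered.

### A. Sufficient Conditions for Smoothness

**Lemma 2.**

*(a) If $\eta_i\in B_r^{s-2}$ for all $i\ge0$, then $u_0\in B_r^s$.*

*(b) Let $0\le a\le n$. A finite measure with $|\nu|(B(y,\delta))\le C\delta^a$ for all $y$ and $\delta\le1$ belongs to $B_r^{-(n-a)(1-1/r)}$.*

*(c) Let $\gamma>-1$. Suppose that the functions $f_i$ are smooth, are supported in $\{|y|\le C,\ |y_n|\le C4^{-i}\}$, and satisfy $|\partial^\alpha f_i|\le C_\alpha4^{-i(\gamma-|\alpha|)}$ for all $\alpha$. Then $\sum_{i\ge0}f_i\in B_r^{\gamma+1/r}$.*

*Proof.* (a) If all $u_i$ belong to $B_r^\tau$, then (5) and (B2) place them all in $B_r^{\min(\tau+2,s)}$. Start at $\tau=-n$ and iterate.

(b) Interpolate between $\|\psi_\delta*\nu\|_1\le C$ and $\|\psi_\delta*\nu\|_\infty\le C\delta^{a-n}$, and apply (B3).

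(c) Let $s=\gamma+1/r$, $2k>s$, and $\varepsilon=4^{-i}$. If $\varepsilon\ge\delta$, moving the derivatives onto $f_i$ gives
$$\|(\Delta^k\psi)_\delta*f_i\|_r\le C\delta^{2k}\varepsilon^{s-2k}.$$
If $\varepsilon<\delta$, the convolution is bounded by $C\delta^{-1}\varepsilon^{\gamma+1}$, and its support has volume $O(\delta)$. Its norm is then at most $C\delta^{1/r-1}\varepsilon^{\gamma+1}$. Both geometric sums are $O(\delta^s)$. ∎

### B. Lipschitz and Smoother Resets

**Theorem 2.** *Suppose that Assumption 1 holds and that all components of $M$ have dimension $m$. For each $\beta\in[1,\infty]$, the map $\Phi|_M$ can be replaced by a map into $\mathsf X_q$ of Hölder index at least $\beta$ such that*
$$s_r\big(p(t,\cdot,q)\big)=S_r(\beta)$$
*for all $t>0$, all $r\in[1,\infty]$, and all initial laws allowed by Assumption 1. The map is $C^\infty$ if $\beta\ge2$ or $d\le0$.*

*Proof.* By Theorem 1 and Lemma 2(a), it suffices to arrange that every $\eta_i$ belongs to $B_r^{S_r(\beta)-2}$. We construct a map into $\mathbb R^n$; a similarity then places its image in $\mathsf X_q$. The components of $M$ can be treated separately.

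If $d\le0$, use the inclusion $M\subset\mathbb R^{m+1}\subset\mathbb R^n$ and Lemma 2(b) with $a=m$.

Let $d\ge1$ and $b=\min(\beta,2)$. A *fold map* is a smooth map that, near each critical point, has the coordinate form
$$(u,z)\mapsto(u,Q(z)),\qquad u\in\mathbb R^{n-1},\ z\in\mathbb R^d,\tag{10}$$
where $Q$ is a nondegenerate quadratic form. Eliashberg proved that every closed stably parallelizable $m$-manifold admits a fold map into $\mathbb R^n$ for $n\le m$; see [11] and [12, Section 2]. A guard is a hypersurface with trivial normal bundle, so it is stably parallelizable. Let $\Phi_0$ be a fold map on $M$, with critical submanifold $\Sigma$.

By (10), the bundle $\ker\Phi_0'|_\Sigma$ is complementary to $T\Sigma$. Its exponential map for a Riemannian metric defines a tubular neighborhood. In local orthonormal trivializations of this tube,
$$\Phi_0(u,z)=\Phi_0(u,0)+\sum_{k,l}z_kz_lA_{kl}(u,z),$$
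with smooth $A_{kl}$. Choose a homeomorphism $\Lambda$ of $M$ that is a diffeomorphism off $\Sigma$, is the identity outside the tube, and satisfies
$$\Lambda(u,z)=(u,|z|^{b/2-1}z)$$
for small $z$. If $b=2$, take the identity. Set $\Phi=\Phi_0\circ\Lambda$.

The derivatives of order $k$ of $\Phi(u,z)-\Phi_0(u,0)$ are $O(|z|^{b-k})$. Thus $\Phi$ is Lipschitz for $b=1$, is $C^b$ for $1<b<2$, and is smooth for $b=2$.

Let $\varphi$ be smooth on $M$, and write $\Lambda_*(\varphi\,dS)=g\,dS$. Near $\Sigma$, the inverse of $\Lambda$ is $(u,|z|^{2/b-1}z)$, with Jacobian $(2/b)|z|^{2d/b-d}$. Consequently,
$$|\partial^\alpha g|\le C_\alpha\operatorname{dist}(\cdot,\Sigma)^{2d/b-d-|\alpha|}.$$
These estimates are unchanged by smooth changes of coordinates.

Localize $g$ by a partition of unity. Away from $\Sigma$, the map $\Phi_0$ is a submersion, so the pushforward is smooth. In the coordinates (10), split $g=\sum_ig_i$ by a smooth dyadic partition with $|z|\asymp2^{-i}$ on the support of $g_i$.

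Rescale $z$ by $2^i$ and $y_n$ by $4^i$. Since $Q$ is a submersion on a fixed annulus, the pushforward $f_i$ of $g_i$ is smooth, is supported in $|y_n|\le C4^{-i}$, and satisfies
$$|\partial^\alpha f_i|\le C_\alpha\,2^{-i(2d/b-d)}\,2^{-id}\,4^{i}\,4^{i|\alpha|}=C_\alpha4^{-i(d/b-1-|\alpha|)}.$$
Lemma 2(c) gives $\Phi_*(\varphi\,dS)\in B_r^{d/b-1+1/r}$. Taking for $\varphi$ the time derivatives of $j$ completes the proof. ∎

If $m=0$, then (1) does not depend on $\beta$, so Theorem 2 settles that case for all $\beta$.

### C. Rough Resets

For $\beta<1$, we need one map that spreads mass over more dimensions and another that tapers it at the edge of the image. The first is a variant of the product constructions in [13]–[15]. We give a proof because we need to control the distribution of the image.

**Lemma 3.** *Let $N\ge1$ and $0<\theta\le1$. There is a map $F:[0,1]^N\to\mathbb R^{N+1}$ of Hölder index at least $N/(N+\theta)$ such that, for each $a<N+\theta$, the pushforward of Lebesgue measure gives mass at most $C_a\delta^a$ to balls of radius $\delta\le1$. If $\theta=1$, the pushforward can be taken uniform on $[0,1]^{N+1}$.*

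*Proof.* For $k\ge1$, set $l_k=k+1$, $\lambda_k=\lceil l_k^{N/\theta}\rceil$, and $\delta_k=(\lambda_1\cdots\lambda_k)^{-1}$, with $\delta_0=1$. Fix $i\in\{1,\dots,N\}$. A *label* of level $k$ is an integer tuple $(x,\epsilon,a,\nu)$ with
$$-4\lambda_k\le x<4\lambda_k,\quad\epsilon\in\{0,1\},\quad0\le a<l_k,\quad|\nu|\le3.$$
There are $J_k=112\lambda_kl_k$ labels. The *digit* of a label is
$$\big(x,\ \epsilon x+l_k^{i-1}a+\lambda_k\nu\big)\in\mathbb Z^2.$$

Join two labels when their digits are at distance at most one in the maximum norm. For fixed $(\epsilon,a,\nu)$, the labels form a horizontal or diagonal path. Each diagonal path meets a horizontal one at $x=0$, and each horizontal path meets the diagonal with $a=\nu=0$. The graph is therefore connected.

The Sekanina–Karaganis theorem [18] states that the vertices of a finite connected graph can be listed, with any prescribed distinct first and last vertices, so that consecutive vertices have graph distance at most three. Let $V=\{-3,\dots,3\}^2$. For $v\in V$, list the labels in this way from $(0,0,0,0)$ to $(\lambda_kv_1+1,0,0,v_2)$. Their digits $D_0=0,\dots,D_{J_k-1}$, followed by $D_{J_k}=\lambda_kv$, have all their increments in $V$.

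Start with the segment from $0$ to $(1,0)$, parametrized by $[0,1]$. At level $k$, replace each segment from $P$ to $P+\delta_{k-1}v$ by the polygon with vertices $P+\delta_kD_0,\dots,P+\delta_kD_{J_k}$, giving equal time to all its edges.

This moves the curve by $O(\delta_{k-1})$, so the polygons converge uniformly to a curve $F_i=(F_{i1},F_{i2})$. It oscillates by $O(\delta_k)$ on intervals of length $\tau_k=(J_1\cdots J_k)^{-1}$. Since
$$\frac{\log\delta_k}{\log\tau_{k+1}}\to\frac{N}{N+\theta},$$
it has the required Hölder index. At a uniformly distributed time, its value is the sum over $k$ of $\delta_k$ times the digit of a level-$k$ label. These labels are independent and uniform, because every replacement uses each label once.

Define
$$F(t_1,\dots,t_N)=\Big(F_{11}(t_1),\dots,F_{N1}(t_N),\ \sum_iF_{i2}(t_i)\Big).$$
Conditionally on all the quotients $\lfloor x/\lambda_k\rfloor$, the first $N$ coordinates are uniform on a translate of the unit cube. Conditionally on all the entries $x,\epsilon,\nu$, the last coordinate is a translate of
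$$W=\sum_k\delta_k\sum_{i=1}^Nl_k^{i-1}a_{ik}.$$
The inner sums are independent and uniform on $\{0,\dots,l_k^N-1\}$, and $l_k^N\le\lambda_k$. Hence an interval of length $\delta_k$ contains $W$ with probability at most
$$3(l_1\cdots l_k)^{-N}=\delta_{k+1}^{\theta-o(1)}.$$
This proves the ball estimate.

If $\theta=1$, then $W$ is uniform on $[0,1]$, so $F$ is uniform modulo $\mathbb Z^{N+1}$. Apply $y\mapsto2\operatorname{dist}(y,\mathbb Z)$ to each coordinate. ∎

Let $\mathbb T=\mathbb R/\mathbb Z$, with $\mathbb T^0$ a point.

**Lemma 4.** *Let $N\ge n$, $0<b<1$, and $\gamma=N/b-n$. There is a $C^b$ map from $[0,1]^N$ to $\mathbb T^{n-1}\times[-1,1]$ that sends Lebesgue measure to a constant multiple of $(1-\tau^2)^\gamma\,du\,d\tau$.*

*Proof.* *Construction.* Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with two pieces of ratio $\vartheta=2^{-1/b}$, and let $\mathcal C_\rho$ be its closed $\rho$-neighborhood. Put $\rho_0=1$ and $\rho_k=(1-2\vartheta)\vartheta^{k-1}/2$ for $k\ge1$. When $\rho_{k+1}\le\rho<\rho_k$, the set $\mathcal C_\rho$ consists of $2^k$ disjoint intervals of length $\vartheta^k+2\rho\asymp\rho$, and $2^{-k}\asymp\rho^b$.

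Define
$$H_\rho(x)=\frac{|\mathcal C_\rho\cap(-\infty,x]|}{|\mathcal C_\rho|}.$$
It increases linearly by $2^{-k}$ across each of these intervals and is constant between them. Both of its partial derivatives are $O(\rho^{b-1})$ almost everywhere.

For $a,\zeta\in[0,1]$, let
$$\phi_a(\zeta)=\zeta+\min(\zeta,a/2)+\max(\zeta-1+a/2,0).$$
If $\zeta$ is uniform, then $\phi_a(\zeta)$ has density $1/2$ on $[0,a]\cup[1,1+a]$ and density one on $[a,1]$. It is therefore uniform modulo one. For $\rho_{k+1}\le\rho\le\rho_k$, set
$$\Theta(\rho,\zeta)=2^{-k}\phi_a(\zeta),\qquad a=\frac{\rho-\rho_{k+1}}{\rho_k-\rho_{k+1}}.$$
This function is continuous, because $\phi_1=2\phi_0$. Moreover, $\Theta$, $\partial_\zeta\Theta$ and $\rho\,\partial_\rho\Theta$ are $O(\rho^b)$.

On the box $P=[-1,2]^{n-1}\times[-1,1]^{N-n+1}$, with coordinates $(x,z)$, define
$$\rho(x,z)=\max\{\operatorname{dist}(x_1,\mathcal C),\dots,\operatorname{dist}(x_{n-1},\mathcal C),|z|_\infty\},$$
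$$U_i=H_\rho(x_i)+\Theta\Big(\rho,\frac{z_1+\rho}{2\rho}\Big)\pmod1.$$
The sublevel sets of $\rho$ have volume
$$v(\rho)=|\mathcal C_\rho|^{n-1}(2\rho)^{N-n+1}\asymp\rho^{b(\gamma+1)},$$
and $v'(\rho)\asymp v(\rho)/\rho$ almost everywhere. Define $T=T(\rho)\in[0,1]$ by
$$\int_T^1(1-\tau^2)^\gamma\,d\tau=\frac{v(\rho)}{v(1)}\int_0^1(1-\tau^2)^\gamma\,d\tau.$$
Then $1-T\asymp\rho^b$ and $|T'|\le C\rho^{b-1}$.

*Hölder continuity.* The map $(U,T)$ extends continuously to $\rho=0$, since $H_\rho$ converges uniformly and $\Theta\to0$. Off $\{z_1=0\}$ it is locally Lipschitz, with gradient bounded by $C\rho^{b-1}\le C|z_1|^{b-1}$.

Take two points at distance $h\le1$ on the same side of this hyperplane. Move each in the $z_1$ direction until $|z_1|\ge h$, and join the resulting points by a segment. Integrating the gradient along this path gives $O(h^b)$. By continuity across the hyperplane, $(U,T)\in C^b(P)$.

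*Distribution.* Let $(x,z)$ be uniform on $P$. By construction, $T$ has density proportional to $(1-\tau^2)^\gamma$ on $[0,1]$. Condition on $\rho$ and on the coordinate that attains the maximum, which is almost surely unique. The other coordinates are then independent and uniform on $\mathcal C_\rho$ or $[-\rho,\rho]$, and are independent of the maximizing one.

If a $z$-coordinate attains the maximum, the variables $H_\rho(x_i)$ are independent, uniform, and independent of $z$. Thus $U$ is uniform.

If $x_i$ attains the maximum, it is uniform on the endpoints of the intervals of $\mathcal C_\rho$. Then $H_\rho(x_i)$ is uniform on $2^{-k}\mathbb Z/\mathbb Z$, while $\Theta$ is independent of it and uniform modulo $2^{-k}$. Hence $U_i$ is uniform. Given $x_i$ and $z$, the other components of $U$ are independent and uniform. In both cases, $U$ is uniform given $\rho$.

Finally, $T=0$ on $\partial P$. Reflect $P$ across one face, use $(U,-T)$ on the mirror image, and identify the doubled box affinely with $[0,1]^N$. ∎

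**Theorem 3.** *Let $m,n\ge1$ and $0<\beta<1$. Let Mode 1 be the unit ball in $\mathbb R^{m+1}$, with zero drift and the whole sphere as its guard. Let Mode 2 be any $n$-dimensional mode as in Assumption 1, with a nonempty guard that is reset to the center of Mode 1. There is a reset $\mathsf G_1\to\mathsf X_2$ of Hölder index at least $\beta$ such that*
$$s_r\big(p(t,\cdot,2)\big)=S_r(\beta)$$
*for all $t>0$, all $r\in[1,\infty]$, and every initial law whose part in Mode 1 is rotation invariant.*

*Proof.* By (4), the flux through $\mathsf G_1$ depends only on time. Every $\eta_i$ is therefore a multiple of $\mu$. By Theorem 1 and Lemma 2(a), it suffices to obtain $s_r(\mu)\ge S_r(\beta)-2$. As before, we may construct the map with values in $\mathbb R^n$.

There is a Lipschitz map from the sphere to $[0,1]^m$ that preserves normalized volume. To obtain it, fold the sphere onto a hemisphere, map the hemisphere radially onto a ball with constant Jacobian, and apply the bi-Lipschitz, constant-Jacobian map from the ball onto the cube given in [19].

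Repeated use of Lemma 3 with $\theta=1$ now gives, for each $N\ge m$, a map $\Psi_N:\mathsf G_1\to[0,1]^N$ with uniform pushforward and Hölder index at least $m/N$. Recall that $e=m/\beta>m$.

If $e<n$, write $e=N+\theta$ with an integer $N\ge m$ and $0<\theta\le1$. Compose $\Psi_N$ with the map of Lemma 3 and the inclusion $\mathbb R^{N+1}\subset\mathbb R^n$. The Hölder index is at least $m/e=\beta$, and Lemma 2(b) gives $s_r(\mu)\ge-(n-e)(1-1/r)$.

If $e=n$, use $\Psi_n$. Then $\mu$ is a multiple of the indicator of a cube. Its convolution with $(\Delta\psi)_\delta$ is bounded and is supported within $O(\delta)$ of the boundary of the cube. Thus $\mu\in B_r^{1/r}$.

If $e>n$, put $N=\max(m,n)$ and $b=N/e<1$. Compose $\Psi_N$ with the map of Lemma 4 and a smooth embedding $\mathbb T^{n-1}\times[-1,1]\to\mathbb R^n$. Such an embedding exists because successive rotations realize $\mathbb T^{n-1}$ as a two-sided hypersurface. The Hölder index is again at least $\beta$.

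The density of $\mu$ is now smooth off the boundary of its support. Near that boundary, in suitable smooth coordinates, it equals $\max(y_n,0)^{e-n}$ times a smooth function. A partition into layers $y_n\asymp4^{-i}$ and Lemma 2(c) give $\mu\in B_r^{e-n+1/r}$. ∎

In particular, when $m\ge1$, even a dimension-raising Hölder reset can produce a source and a density with any prescribed finite number of continuous derivatives.

## V. Example: Merging Particles with a Circular Guard

The two-particle guard in [6] consists of segments that end at corners, so that example lies outside Assumption 1. We keep its two reset rules, merging at the midpoint and splitting at a fixed point, and use a circular guard.

### A. Modes and Resets

Let $\mathsf X_1=\{x_A^2+x_B^2<1\}$ and $\mathsf X_2=(-1,1)$. Both modes have zero drift, unit diffusion coefficient, and the whole boundary as guard. From the circle, the state is reset to $y=(x_A+x_B)/2$. From $y=\pm1$, it is reset to the center of the disk.

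The midpoint map on the circle is a fold map, and the point source satisfies Lemma 2(b) with $a=0$. Theorem 1 and the proof of Theorem 2 give, for every initial law and every $t>0$,
$$s_r\big(p(t,\cdot,1)\big)=\frac2r,\qquad s_r\big(p(t,\cdot,2)\big)=\frac32+\frac1r.$$

### B. Stationary Density

The process regenerates at the center of the disk. The merged particle appears at $Z=a\cos\omega$, where $a=1/\sqrt2$ and $\omega$ is uniform. The mean times spent in the two modes during one cycle are $1/2$ and $\mathbb E[1-Z^2]=3/4$.

The relevant Green functions are $\pi^{-1}\log(1/|x|)$ and $1-Zy-|y-Z|$. Dividing their means by the mean cycle length $5/4$ gives
$$p_1(x)=\frac4{5\pi}\log\frac1{|x|},$$
$$p_2(y)=\frac45\begin{cases}1-\dfrac2\pi\Big(y\arcsin\dfrac ya+\sqrt{a^2-y^2}\Big),&|y|\le a,\\[2mm]1-|y|,&a<|y|<1.\end{cases}$$

The source in Mode 2 is $4/(5\pi\sqrt{a^2-y^2})$ on $(-a,a)$. Although it is a density, $p_2$ has singularities of order $3/2$ at $y=\pm a$. By Theorem 1, no other $C^2$ merging rule into $\mathsf X_2$ can improve this exponent.

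## VI. Conclusions

For smooth closed guards and Hölder resets into the interior, (1) is the exact limit on the smoothness of the hybrid density. For smooth resets on the Hölder scale, each dimension removed allows half a derivative more, and each dimension added costs a full derivative.

Three questions remain. We have not treated guards that meet a reflecting boundary. The results determine smoothness indices and do not settle every endpoint space. Finally, for $\beta<1$, attainment is proved only with rotationally symmetric flux, and we have not shown that one reset attains the ceiling for all initial laws.

## References

[1] M. L. Bujorianu and J. Lygeros, "Toward a general theory of stochastic hybrid systems," in *Stochastic Hybrid Systems: Theory and Safety Critical Applications*, Springer, 2006, pp. 3–30.

[2] J. Bect, "A unifying formulation of the Fokker–Planck–Kolmogorov equation for general stochastic hybrid systems," *Nonlinear Anal. Hybrid Syst.*, vol. 4, 2010. arXiv:0901.0615.

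[3] Tejaswi K. C., W. A. Clark, and T. Lee, "Transfer operators for stochastic hybrid systems on manifolds with guard-induced resets," arXiv:2604.18706, 2026.

[4] I. Ben-Ari and R. G. Pinsky, "Ergodic behavior of diffusions with random jumps from the boundary," *Stochastic Process. Appl.*, vol. 119, 2009.

[5] W. Arendt, S. Kunkel, and M. Kunze, "Diffusion with nonlocal boundary conditions," *J. Funct. Anal.*, vol. 270, 2016. arXiv:1409.5689.

[6] Tejaswi K. C. and T. Lee, "Uncertainty propagation in stochastic hybrid systems with dimension-varying resets," arXiv:2604.06708, 2026.

[7] S. M. Berman, "Local times and sample function properties of stationary Gaussian processes," *Trans. Amer. Math. Soc.*, vol. 137, 1969.

[8] L. Galeati and M. Gubinelli, "Prevalence of ρ-irregularity and related properties," arXiv:2004.00872, 2020.

[9] M. Hinz, J. M. Tölle, and L. Viitasaari, "Sobolev regularity of occupation measures and paths, variability and compositions," arXiv:2105.06249, 2021.

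[10] I. Glazer, Y. I. Hendel, and S. Sodin, "Integrability of pushforward measures by analytic maps," arXiv preprint, 2022.

[11] Ya. M. Eliashberg, "On singularities of folding type," *Math. USSR-Izv.*, vol. 4, pp. 1119–1134, 1970; and "Surgery of singularities of smooth mappings," *ibid.*, vol. 6, 1972.

[12] R. Sadykov, O. Saeki, and K. Sakuma, "Obstructions to the existence of fold maps," arXiv:1003.2754, 2010.

[13] R. Stong, "Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with maximal contraction," *Discrete Comput. Geom.*, vol. 20, 1998.

[14] M. Badger and K. Palmer, "Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes," arXiv:2608.21246, 2026.

[15] E. V. Shchepin, "On surfaces, that fill the space," arXiv:2610.36766, 2026.

[16] H. Triebel, *Theory of Function Spaces II* and *III*, Birkhäuser, 1992 and 2006.

[17] S. Itô, *Diffusion Equations*, American Mathematical Society, 1992.

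[18] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, 1968.

[19] J. A. Griepentrog, W. Höppner, H.-C. Kaiser, and J. Rehberg, "A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube," *Note Mat.*, vol. 28, 2008.
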